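\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Fully implicit Runge-Kutta in arbitrary norms: solvability of the stage equations and the optimal number of stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast solvers for fully implicit Runge-Kutta (IRK) methods are often assembled from backward Euler solves, and their theory asks that all stages be dissipative in one inner product. Backward Euler itself is well defined for problems that are dissipative in any norm. This paper determines what it costs a high-order method to share that property. Call a method \emph{feasible} if its linearized stage equations are nonsingular whenever the stage Jacobians are strictly dissipative in some common norm. The Gauss, Radau IIA, and Lobatto IIIC methods are feasible only up to two stages. We consider all methods of stage order $q$ that have an invertible Runge-Kutta matrix, nodes in $[0,1]$ reaching at least $1/2$, and internal amplification bounded by a fixed, sufficiently large power of $q$. In this class, the least number of stages of a feasible method is $\Theta(q\log q)$. If stage residuals may be amplified by at most a factor $\Gamma\geq 8$, it is $\Theta(q\log q+q^2/\log\Gamma)$. These bounds are attained by explicitly constructed, algebraically stable, L-stable methods of order at least $2q+1$. On every nonlinear problem for which backward Euler is stable with a prescribed constant, their stage equations have a unique solution. Backward Euler sweeps converge to it from any initial guess, contracting by a factor $1/4$ in a weighted norm, independent of order and stiffness. The results are asymptotic, and the constants are not optimized.
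\end{abstract}

\section{Introduction}

\subsection{Fully implicit Runge-Kutta in general norms}

Discretizing a time-dependent partial differential equation (PDE) in space leads to a system
\begin{equation}\label{eq:ode}
u'(t)=f(u,t),\qquad u(t_0)=\bar u\in\mathbb{R}^N .
\end{equation}
Take one step of size $\delta t$ with an $s$-stage Runge-Kutta method that has invertible matrix $A$, weights $b$, and nodes $c=A\one$. With $K:=A^{-1}$, the stage values satisfy
\begin{equation}\label{eq:stages}
\sum_j K_{ij}(U_j-\bar u)=\delta t\, f(U_i,t_0+c_i\delta t).
\end{equation}
Each Newton iteration for \eqref{eq:stages} requires solving a system
\begin{equation}\label{eq:lin}
\sum_j K_{ij}U_j-\cL_iU_i=g_i ,
\end{equation}
where $\cL_i$ is $\delta t$ times the Jacobian at stage $i$.

Southworth, Krzysik, and Pazner \cite{irk2}, continuing \cite{irk1}, solve \eqref{eq:lin} with the preconditioners already present in a backward Euler code. The appeal of this approach is that whoever can take a backward Euler step should be able to take a high-order IRK step. Their analysis assumes that the field of values of every $\cL_i$ lies in the closed left half plane. Backward Euler needs much less: $\|(I-h\cL)^{-1}\|\le1$ for all $h>0$ as soon as $\cL$ is dissipative in the norm at hand, whether or not that norm comes from an inner product.

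This raises a question that comes before any choice of solver. Which high-order methods have well-posed stage equations on all dissipative problems, as backward Euler does, and how many stages do they need?

\subsection{Outline}

Section~\ref{sec:background} reviews earlier work and states the assumptions. Section~\ref{sec:theory} gives an exact criterion for \eqref{eq:lin} to be solvable in every norm. The classical families fail it from three stages on, so for them no solver can cover all dissipative problems. The main result is that, for internally stable methods (Assumption~\ref{ass:method}) of stage order $q$, the least number of stages is
\begin{equation}\label{eq:main}
\Theta\Big(q\log q+\frac{q^2}{\log\Gamma}\Big),
\end{equation}
where $\Gamma\in[8,\infty]$ is the permitted ratio of solution to right-hand side in \eqref{eq:lin}. For comparison, $q$ stages suffice for solvability in inner-product norms.

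The lower bound is Theorem~\ref{th:lower}, proven in Appendix~\ref{app}. Section~\ref{sec:nonlinear} constructs methods that attain it, and proves that their nonlinear stage equations can be solved by backward Euler steps alone. Section~\ref{sec:alg} summarizes the algorithm, and Section~\ref{sec:dae} treats differential algebraic equations (DAEs).

\section{Background}\label{sec:background}

\subsection{Why general norms and previous work}

Many discretizations are stable without being dissipative in a fixed inner product. Monotone schemes for scalar conservation laws contract in $\ell^1$, and monotone schemes for Hamilton-Jacobi equations contract in $\ell^\infty$. For compressible flow, the natural inner product depends on the state, and so changes from stage to stage. High stage order is wanted in all these cases to avoid order reduction, and diagonally implicit methods cannot provide it \cite{hw}.

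For a fixed inner product, existence and uniqueness for \eqref{eq:stages} are classical, and hold for Gauss and Radau IIA methods of every order \cite{chs}, \cite[Sec.~IV.14]{hw}. Solvability in other norms was studied by Spijker \cite{spijker85}, from whom we take the word ``feasible'', and by Hundsdorfer and Spijker \cite{hs}. The stronger property of unconditional contractivity in arbitrary norms limits the order to one \cite{spijker83,kraaijevanger}. To our knowledge, the number of stages needed for feasibility at high order has not been determined.

Preconditioning theory has also been developed in inner-product norms. The bounds in \cite{irk2} concern $2\times2$ blocks of an approximate Jacobian, and recent analyses treat linear wave and Stokes problems \cite{outrata,hlr}. The iteration used here is a form of defect correction \cite{frank}, close to spectral deferred correction \cite{dgr}. With backward Euler sweeps on Radau nodes, the latter diverges in the stiff limit at about twelve nodes \cite{rs}. The usual remedy is to redesign the sweep \cite{clgr}. We keep the sweep and redesign the Runge-Kutta method.

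The construction combines three known tools. These are summation by parts in time \cite{nl,bz}, dissipation acting only on high modes as in spectral viscosity \cite{tadmor}, and fast decreasing polynomials \cite{it}. The product formulas used for localization go back to Ingham \cite{ingham}.

\subsection{A solvability framework and stability}

For a norm on $\mathbb{R}^N$, let $\mu(\cL)=\lim_{h\downarrow0}(\|I+h\cL\|-1)/h$ be the logarithmic norm. The matrix $\cL$ is dissipative if $\mu(\cL)\le0$. In the Euclidean norm, this is the field-of-values assumption of \cite{irk2}. In the maximum norm, $\mu(\cL)=\max_k(\cL_{kk}+\sum_{l\ne k}|\cL_{kl}|)$.

\begin{definition}
A method is \emph{feasible} if \eqref{eq:lin} is uniquely solvable for every $N$, every norm on $\mathbb{R}^N$, and all $\cL_i$ with $\mu(\cL_i)<0$. Its \emph{sensitivity} is the supremum, possibly infinite, of $\max_i\|U_i\|/\max_i\|g_i\|$ over all such systems.
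\end{definition}

Let $\mathcal{P}_q$ denote the polynomials of degree at most $q$. Stage order $q$ implies
\begin{equation}\label{eq:C}
Kp(c)=p'(c)\qquad\text{for all }p\in\mathcal{P}_q\text{ with }p(0)=0,
\end{equation}
where $p(c)$ is the vector of values at the nodes. The lower bound applies to the following methods.

\begin{assumption}\label{ass:method}
The matrix $A$ is invertible, $0\le c_i\le1$, $\max_ic_i\ge1/2$, the stage order is at least $q\ge2$, and for a fixed exponent $m\geq 0$,
\[
\sup_{\Re z\le0}\|(I-zA)^{-1}\|_\infty\le q^m .
\]
\end{assumption}

We call this supremum the \emph{internal amplification}. It is the constant of ASI-stability \cite{bhv}, and measures the growth of perturbations of the stages on the scalar test equation. Remark~\ref{rem:needed} shows that some restriction on it is necessary.

The nonlinear theory requires only that backward Euler be stable. Let $S_j(x)$ be the solution $U$ of $U=x+b_j\delta t f(U,t_0+c_j\delta t)$.

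\begin{assumption}\label{ass:problem}
The maps $S_j$ are defined and single valued on $\mathbb{R}^N$. There are a norm and a constant $\kappa\geq1$ such that any two sequences $Y_j=S_j(Y_{j-1}+g_j)$ and $\tilde Y_j=S_j(\tilde Y_{j-1}+\tilde g_j)$, both started from $\bar u$, satisfy
\[
\|Y_j-\tilde Y_j\|\le\kappa\sum_{i\le j}\|g_i-\tilde g_i\|.
\]
\end{assumption}

Our methods have increasing nodes and positive weights summing to one. For such methods, Assumption~\ref{ass:problem} holds with $\kappa=1$ if $f$ is continuously differentiable and $\mu(\partial f/\partial u)\le0$ in some norm. It also allows time-dependent norms. Suppose that $\mu(\partial f/\partial u)\le\nu$ at time $t$ in a norm $\|\cdot\|_t$, and that $\|x\|_t\le e^{\nu|t-t'|}\|x\|_{t'}$. If $\nu\delta t\le1/2$, then $S_j$ has Lipschitz constant at most $e^{2\nu b_j\delta t}$ in its own norm, and one may take $\kappa=e^{4\nu\delta t}$ in the norm $\|\cdot\|_{t_0}$.

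Throughout, $C$ denotes an absolute constant that may change from line to line.

\section{Solvability theory}\label{sec:theory}

\subsection{A criterion for feasibility}

Define the comparison matrix $Z$ by $Z_{ii}=K_{ii}$ and $Z_{ij}=-|K_{ij}|$ for $i\ne j$. By Perron-Frobenius theory, the least real part $\lambda_*$ of its eigenvalues is itself an eigenvalue, with a nonnegative eigenvector. Moreover, $(Z+\varepsilon I)^{-1}\ge0$ entrywise whenever $\lambda_*+\varepsilon>0$ \cite{bp}. The sufficiency half of the next result is a standard diagonal dominance argument (compare \cite{hs}).

\begin{proposition}[Criterion]\label{prop:crit}
A method with invertible $A$ is feasible if and only if $\lambda_*\ge0$. Its sensitivity is $\|Z^{-1}\one\|_\infty$ if $\lambda_*>0$, and is infinite if $\lambda_*=0$.
\end{proposition}

\begin{proof}
Let $\mu(\cL_i)\le-\varepsilon<0$. Then $\|(K_{ii}I-\cL_i)x\|\ge(K_{ii}+\varepsilon)\|x\|$. For a solution of \eqref{eq:lin}, the vector $v_i=\|U_i\|$ therefore satisfies $(Z+\varepsilon I)v\le\max_i\|g_i\|\,\one$. This proves feasibility for $\lambda_*\ge0$, and the upper bound on the sensitivity for $\lambda_*>0$.

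For the converse, let $v\ge0$ and $\gamma\ge0$ satisfy $(Zv)_i<\gamma$ where $v_i>0$, and $(Zv)_i=0$ where $v_i=0$. We construct a system in the maximum norm on $\mathbb{R}^s$ with $\|U_i\|=v_i$ and $\|g_i\|\le\gamma$. For $0<\vartheta<1$, put
\[
(U_j)_j=v_j,\qquad (U_j)_i=-\vartheta\operatorname{sgn}(K_{ij})v_j\quad(i\ne j).
\]
If $v_i=0$, then $K_{ij}v_j=0$ for all $j$, and we take $\cL_i=-I$ and $g_i=0$. If $v_i>0$, take
\[
g_i=\gamma e_i,\qquad Y_i=\sum_jK_{ij}U_j-g_i,\qquad \cL_i=-TI+v_i^{-1}(Y_i+TU_i)e_i^T .
\]
Then $\cL_iU_i=Y_i$, so \eqref{eq:lin} holds. The only nonzero entry in row $i$ of $\cL_i$ is the diagonal entry $(Y_i)_i/v_i$, which is negative for $\vartheta$ near one. Every other row contributes at most $-(1-\vartheta)T+\|Y_i\|/v_i$ to the logarithmic norm. Hence $\mu(\cL_i)<0$ for large $T$.

If $\lambda_*<0$, the nonnegative eigenvector with $\gamma=0$ gives a singular system. If $\lambda_*=0$, the same vector with $\gamma\downarrow0$ gives infinite sensitivity. If $\lambda_*>0$, take $v=Z^{-1}\one$ and $\gamma\downarrow1$.
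\end{proof}

\begin{corollary}[Classical methods]\label{cor:classical}
The $s$-stage Gauss, Radau IIA, and Lobatto IIIC methods are feasible if and only if $s\le2$.
\end{corollary}

\begin{proof}
The one-stage cases are clear. For $s=2$, the values of $\lambda_*$ are $3-\sqrt3$, $2-\sqrt{10}/2$, and $0$, respectively. Since $\lambda_*\ge0$ forces all principal minors of $Z$ to be nonnegative \cite{bp}, it remains to find a negative minor for $s\geq3$.

For collocation at nonzero nodes, let $\varpi(t)=t\prod_j(t-c_j)$. Differentiating the Lagrange basis gives
\begin{equation}\label{eq:colloc}
K_{ij}=\frac{\varpi'(c_i)}{\varpi'(c_j)(c_i-c_j)}\quad(i\neq j),\qquad K_{ii}=\frac1{c_i}+\sum_{j\ne i}\frac1{c_i-c_j}.
\end{equation}
In particular, $K_{ij}K_{ji}=-(c_i-c_j)^{-2}$. The Jacobi differential equation gives $K_{ii}=1/(2c_i(1-c_i))$ for Gauss, and $K_{ii}=1/(2c_i)$, $i<s$, for Radau IIA.

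For Gauss with $s=3$, we have $\det Z\le5\cdot2\cdot5-2\cdot5\cdot\frac{20}3<0$. For $s\geq4$, put $x_i=2c_i-1$. The minor on stages $i,j$ is negative if $(x_i-x_j)^2<(1-x_i^2)(1-x_j^2)$. The least positive Legendre zero $x$ decreases with $s$ within each parity. So the inequality holds for the pair $\pm x$ when $s$ is even ($x<0.34$), and for the pair $0,x$ when $s$ is odd ($x<0.54$).

For Radau IIA, the minor on stages $s-2,s-1$ is negative if $c_{s-1}/c_{s-2}<3+2\sqrt2$. This ratio is below $4.2$ for $s=3$, and interlacing gives $c_{s-2}>0.4$ for $s\ge4$.

For Lobatto IIIC, $K$ differs from the Lobatto differentiation matrix only in its $(1,1)$ entry \cite{bz}. Its interior diagonal entries vanish and its off-diagonal entries do not, so any $2\times2$ principal minor of $Z$ involving an interior stage is negative.
\end{proof}

\begin{remark}[Stage-dependent inner products]
For large $s$, the same failure occurs with inner products that barely change between stages. Take two adjacent Gauss or Radau IIA nodes near $1/2$, and set $\cL_j=-TI$ at all other stages, with $T$ large. Eliminating those stages leaves a $2\times2$ matrix $\{k_{ij}\}$ with $k_{12}k_{21}<0$ and $\tau^2:=k_{11}k_{22}/|k_{12}k_{21}|=O(s^{-2})$. In $\mathbb{R}^2$, let $U_1=e_1$ and $U_2=k_{11}e_2/(\tau k_{12})$. Then $\sum_jk_{ij}U_j$ is orthogonal to $U_i$ for the Gram matrix with unit diagonal and off-diagonal entry $(-1)^i\tau$. It therefore equals $\cL_iU_i$ for a matrix $\cL_i$ that is skew in this inner product. So \eqref{eq:lin} can be singular even when each stage is dissipative in an inner product within $O(1/s)$ of the Euclidean one.
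\end{remark}

\subsection{The number of stages}

\begin{theorem}[Lower bound]\label{th:lower}
For every $m$ there is $\alpha_m>0$ such that every feasible method satisfying Assumption~\ref{ass:method}, with sensitivity at most $\Gamma\in[8,\infty]$, has
\[
s\ge\alpha_m\Big(q\log q+\frac{q^2}{\log\Gamma}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Informally, the logarithm arises as follows. Feasibility provides a weighted maximum norm in which $e^{-\tau K}$ is essentially nonexpansive, and the rows of $e^{-\tau K}$ are interpolation formulas. To interpolate frequency $\omega$ from nodes $1/s$ apart without increasing this norm, the weight must grow at an exponential rate $r\gtrsim\omega^2/s$. But such growth makes the error of the formula analytic and controlled in a strip of width $r$, and this spreads its accuracy to frequencies $\omega\approx r\log q$. Together with $\omega\gtrsim q$, these relations force $s\gtrsim q\log q$. The proof makes this precise for arbitrary nodes and weight functions.

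\begin{remark}[Role of internal stability]\label{rem:needed}
Consider collocation at $c_i=\rho^{i-q}$, $i=1,\dots,q$. By \eqref{eq:colloc}, $Z$ is diagonally similar to a symmetric matrix. Scaled on both sides by $\operatorname{diag}(\sqrt{c_i})$, this matrix tends to $\operatorname{diag}(1,\dots,q)$ as $\rho\to\infty$. For large $\rho$ the method is thus feasible with only $q$ stages, so the bound on internal amplification cannot simply be dropped.
\end{remark}

\section{Nonlinear iterations}\label{sec:nonlinear}

We now construct methods whose stage equations are a small perturbation of a sequence of backward Euler steps. In this section, stages are numbered $0,\dots,n$, so $s=n+1$, and $U_{-1}:=\bar u$. The equations \eqref{eq:stages} will take the form
\begin{equation}\label{eq:fixed}
U_j=S_j\big(U_{j-1}-(RU)_j\big),\qquad j=0,\dots,n,
\end{equation}
where $R\in\mathbb{R}^{s\times s}$ acts on the stage index. A \emph{sweep} lags the correction term:
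\begin{equation}\label{eq:sweep}
U_j^{(k+1)}=S_j\big(U^{(k+1)}_{j-1}-(RU^{(k)})_j\big),\qquad j=0,\dots,n.
\end{equation}

\begin{theorem}[Construction and convergence]\label{th:upper}
Let $q\ge2$ and $\kappa\ge1$, and let $J$ be an integer with $1\le J\le q/\log q$. There is a Runge-Kutta method with $s\le C\kappa q^2/J$ stages and the following properties.
\begin{enumerate}
\item[(i)] Its matrix is invertible, its weights are positive, and $0=c_0<\dots<c_n=1$. It has stage order at least $q$ and order at least $2q+1$. It is stiffly accurate, algebraically stable, and L-stable, with internal amplification at most $s^C$.
\item[(ii)] If Assumption~\ref{ass:problem} holds with constant $\kappa$, the stage equations have a unique solution $U$, and for every initial guess,
\[
\max_j\|U_j^{(k)}-U_j\|\le4^{J-k}\max_j\|U_j^{(0)}-U_j\|.
\]
\item[(iii)] It is feasible, with sensitivity at most $\frac43\cdot4^J$.
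\end{enumerate}
\end{theorem}

\begin{corollary}[Optimal number of stages]\label{cor:main}
There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$, $q\ge2$, and $\Gamma\in[8,\infty]$. Among feasible methods that satisfy Assumption~\ref{ass:method} and have sensitivity at most $\Gamma$, the least number of stages is \eqref{eq:main}, with constants depending only on $m$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:lower} with Theorem~\ref{th:upper} for $\kappa=1$ and $J=\lfloor\min\{q/\log q,\log_4(\Gamma/2)\}\rfloor$.
\end{proof}

The next three subsections prove Theorem~\ref{th:upper}.

\subsection{Nodes, weights, and a localized filter}

Let $n$ be the least odd integer exceeding $C_0\kappa q^2/J$, where $C_0$ is a sufficiently large absolute constant. Set $h=\pi/n$ and $\theta_j=jh$. We use the Clenshaw-Curtis rule \cite{waldvogel},
\[
c_j=\frac{1-\cos\theta_j}2,\qquad
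b_j=\frac{\gamma_j}{2n}\bigg(1-\sum_{k=1}^{(n-1)/2}\frac{2\cos2k\theta_j}{4k^2-1}\bigg),
\]
where $\gamma_0=\gamma_n=1$ and $\gamma_j=2$ otherwise. It integrates $\mathcal{P}_n$ exactly. If the sum is extended to infinity, the bracket becomes $\frac\pi2|\sin\theta_j|$. The retained coefficients sum to $1-1/n$ and the omitted ones to $1/n$, so
\begin{equation}\label{eq:weights}
b_j\ge\frac1{2n^2},\qquad\Big|b_j-\frac h2\sin\theta_j\Big|\le\frac1{n^2}.
\end{equation}
We identify polynomials in $c=(1-\cos\theta)/2$ with cosine polynomials in $\theta$, and with their vectors of nodal values. Primes denote $d/dc$.

\begin{lemma}\label{lem:kernel}
Let $\Omega(x)=4^{-J|x|/\pi}(1+q|x|)^{-2}$ for $|x|\le\pi$, extended periodically. There is a real, even trigonometric polynomial $\phi=\sum_l\hat\phi_le^{ilx}$ of degree $D\le Cq$ such that $\hat\phi_l=1$ for $|l|\le q$, and
\[
|\partial_x^r\phi(x)|\le Cq^{r+1}\Omega(x),\qquad r=0,1,2.
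\]
\end{lemma}
\begin{proof}
Let $d_k=\lceil2J/k\rceil$ and
\[
\chi(z)=\prod_{k=1}^J\frac{\sin((d_k+\frac12)z)}{(2d_k+1)\sin(z/2)} .
\]
Then $\chi(0)=1$, and $\chi$ has degree $d=\sum_kd_k\le J(3+2\log J)\le Cq$. This is where $J\le q/\log q$ is needed. For $z=x+iy$ with $|x|\le\pi$, the $k$th factor has modulus at most $e^{2d_k|y|}\min\{1,\pi/((2d_k+1)|x|)\}$. The minimum is at most $1/4$ when $k\le J|x|/\pi$. Hence $|\chi(z)|\le C4^{-J|x|/\pi}$ for $|y|\le1/q$.

Let $\mathcal{F}_a(z)=\sin^2(az/2)/(a\sin^2(z/2))$ be the Fej\'er kernel, and put $\phi=(2\mathcal{F}_{2(q+d)}-\mathcal{F}_{q+d})\chi$. The first factor has Fourier coefficients equal to one for $|l|\le q+d$, so $\hat\phi_l=\chi(0)=1$ for $|l|\le q$. For $|y|\le1/q$, that factor is bounded by $Cq(1+q|x|)^{-2}$, and thus $|\phi(z)|\le Cq\Omega(x)$. Since $\Omega$ changes by a bounded factor over distances $O(1/q)$, Cauchy's estimates finish the proof.
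\end{proof}

Since $q^2/J\geq q\log q$, we may assume $n\ge2D$ and $n\geq J$. For $u\in\mathbb{R}^s$, define
\begin{equation}\label{eq:filter}
(Fu)(\theta)=\frac1{2n}\sum_{k=-n+1}^n\phi(\theta-kh)\,u_{|k|},\qquad G=I-F.
\end{equation}
Then $Fu\in\mathcal{P}_D$. By discrete orthogonality, $Fp=p$ for $p\in\mathcal{P}_q$, and $\sum_j\gamma_j(Gu)_j=0$ for all $u$.

\subsection{The Runge-Kutta matrix}

Write $\langle u,v\rangle=\sum_jb_ju_jv_j$ and $[u,v]=u_nv_n-u_0v_0$. Backward differencing corresponds to the bilinear form $a_0(u,v)=\sum_{j=1}^n(u_j-u_{j-1})v_j$. We retain it on the high modes only:
\begin{equation}\label{eq:form}
a(u,v)=\langle(Fu)',v\rangle-\langle Gu,(Fv)'\rangle+[Gu,Fv]+a_0(Gu,Gv).
\end{equation}
With $B=\operatorname{diag}(b_j)$, define $Q$, $R$, and $A$ by
\begin{equation}\label{eq:QR}
v^TQu=a(u,v)+u_0v_0,\qquad v^TRu=a(u,v)-a_0(u,v),\qquad A=Q^{-1}B.
\end{equation}
Invertibility of $Q$ is shown in Section~\ref{sec:proofupper}. The matrix $Q-R$ is bidiagonal, with $1$ on the diagonal and $-1$ below it, and $R\one=0$. Multiplying \eqref{eq:stages} by $B$ therefore gives exactly \eqref{eq:fixed}.

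For an $s\times s$ matrix $X$, let $|X|_J$ be the largest row or column sum of the matrix with entries $|X_{jk}|4^{J|j-k|/n}$. This norm is submultiplicative and invariant under transposition.

\begin{lemma}\label{lem:R}
$|R|_J\le Cq^2/n^2$.
\end{lemma}
\begin{proof}
For $p=Fu$, define
\[
(D_-u)_j=b_jp'(c_j)-(p_j-p_{j-1}),\qquad(D_+u)_j=b_jp'(c_j)-(p_{j+1}-p_j),
\]
where a difference involving index $-1$ or $n+1$ is read as zero. Split
\[
a_0(u,v)=a_0(Fu,v)+a_0(Gu,Fv)+a_0(Gu,Gv),
\]
and apply the identity $a_0(x,y)=[x,y]-\sum_{j<n}x_j(y_{j+1}-y_j)$ to the middle term. Comparison with \eqref{eq:form} gives $R=D_--D_+^TG$.

Now let $p=Fe_k=\frac{\gamma_k}{4n}(\phi(\theta-\theta_k)+\phi(\theta+\theta_k))$. On $[0,\pi]$ we have $\Omega(\theta+\theta_k)\le\Omega(\theta-\theta_k)$, so Lemma~\ref{lem:kernel} gives
\[
|\partial_\theta^rp|\le Chq^{r+1}\Omega(\theta-\theta_k),\qquad r=0,1,2.
\]
We also have $|p'|=2|\partial_\theta p|/\sin\theta\le Chq^3\Omega(\theta-\theta_k)$. On $[1/q,\pi-1/q]$ this follows from the bound with $r=1$. Elsewhere it follows from the bound with $r=2$ and the mean value theorem, because $\partial_\theta p$ vanishes at $0$ and $\pi$.

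By \eqref{eq:weights}, $b_jp'(c_j)$ differs from $h\,\partial_\theta p(\theta_j)$ by at most $|p'(c_j)|/n^2$. By Taylor's theorem, each one-sided difference differs from $h\,\partial_\theta p(\theta_j)$ by at most $Ch^3q^3\Omega(\theta_j-\theta_k)$. This includes the omitted differences, where both quantities vanish. Hence
\[
|(D_\pm)_{jk}|\le C(hq)^3\Omega(\theta_j-\theta_k),\qquad|F_{jk}|\le Chq\,\Omega(\theta_j-\theta_k).
\]
Finally, $hq\sum_{l\in\mathbb{Z}}(1+hq|l|)^{-2}\le C$. Thus $|D_\pm|_J\le C(hq)^2$ and $|G|_J\le C$.
\end{proof}

\subsection{Convergence, order, and stability}\label{sec:proofupper}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Convergence.} Put $w_j=4^{Jj/n}\in[1,4^J]$ and $\|U\|_w=\max_j\|U_j\|/w_j$. Summing a geometric series and using Lemma~\ref{lem:R}, we obtain, for $C_0$ large,
\begin{equation}\label{eq:small}
\sum_{i\le j}w_i\le\frac{2n}Jw_j,\qquad
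\kappa\sum_{i\le j}\sum_k|R_{ik}|w_k\le\frac{C\kappa q^2}{nJ}w_j\le\frac14w_j .
\end{equation}
By Assumption~\ref{ass:problem}, the sweep \eqref{eq:sweep} is then a contraction with factor $1/4$ in $\|\cdot\|_w$. So \eqref{eq:fixed} has a unique solution. The case $f=0$ shows that $Q$ is invertible, and (ii) follows.

\emph{Sensitivity.} System \eqref{eq:lin} reads $U_j=(I-b_j\cL_j)^{-1}(U_{j-1}-(RU)_j+b_jg_j)$ with $U_{-1}=0$. The resolvents are nonexpansive, so \eqref{eq:small} gives $\|U\|_w\le\frac14\|U\|_w+\max_j\|g_j\|$. This proves (iii).

\emph{Order.} The quadrature is exact to degree $2D$, so we may integrate by parts in $\langle\cdot,\cdot\rangle$ for members of $\mathcal{P}_D$. For $p\in\mathcal{P}_q$ we have $Gp=0$, and \eqref{eq:form} yields
\[
Qp=Bp'+p(0)e_0,\qquad Q^Tp=-Bp'+p(1)e_n .
\]
The first identity gives $Ap'=p$ when $p(0)=0$, which is the simplifying condition $C(q)$. The second, with $p=1$, gives $e_n^TA=b^T$, which is stiff accuracy. For general $p$ it then gives $A^TBp'=B(p(1)\one-p)$, which is the simplifying condition $D(q)$. The quadrature condition $B(2q+1)$ holds as well. By Butcher's theorem \cite[Thm.~IV.5.1]{hw}, these three conditions imply order at least $2q+1$.

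\emph{Algebraic stability.} We have $\langle(Fu)',Fu\rangle=\frac12[Fu,Fu]$ and $a_0(x,x)=\frac12[x,x]+\frac12\sum_{j\geq1}(x_j-x_{j-1})^2$. Therefore
\begin{equation}\label{eq:energy}
2u^TQu=u_n^2+u_0^2+\sum_{j=1}^n\big((Gu)_j-(Gu)_{j-1}\big)^2 .
\end{equation}
It follows that $BA+A^TB-bb^T=A^T(Q+Q^T-e_ne_n^T)A$ is positive semidefinite. The method is algebraically stable, and hence A-stable. Being stiffly accurate with invertible $A$, it is L-stable.

\emph{Internal amplification.} Here $\lesssim$ denotes an inequality up to a factor $s^C$. Let $\Re z\le0$ and $u\in\mathbb{C}^s$ with $\|u\|_2=1$, and put $\delta^2=\|(Q-zB)u\|_2$. Since $(I-zA)^{-1}=(Q-zB)^{-1}Q$ and $\|Q\|_2\le C$, it suffices to prove $1\lesssim\delta$. We may assume $\delta\le1$.

We have $\Re u^*Qu\le\delta^2$. By \eqref{eq:energy} and $\sum_j\gamma_j(Gu)_j=0$, this gives $|u_0|+\|Gu\|_2\lesssim\delta$. For $p=Fu$, it follows that $|p(0)|\lesssim\delta$ and, by \eqref{eq:form}, that $\|B(p'-zu)\|_2\lesssim\delta$. Test the last vector against $(1-c_j)u_j$, take real parts, discard the term containing $z$ by its sign, and replace $u$ by $p$. The result is
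\[
\frac12\int_0^1|p|^2\,dc-\frac12|p(0)|^2=\Re\sum_jb_j(1-c_j)\overline{p_j}\,p'(c_j)\lesssim\delta .
\]
The integral equals $\sum_jb_j|p_j|^2$. By \eqref{eq:weights}, $\|p\|_2^2\lesssim\delta$, and so $1=\|p+Gu\|_2^2\lesssim\delta$.
\end{proof}

\subsection{Inexact solves and accuracy}

The backward Euler steps need only be approximated. Also, the factor $4^J$ is subexponential in $q$, so it does not destroy exponential accuracy within a step for analytic solutions.

\begin{corollary}\label{cor:inexact}
In the setting of Theorem~\ref{th:upper}(ii), the following hold.
\begin{enumerate}
\item[(a)] Let $Y_j$ be the right-hand side of \eqref{eq:sweep}. Suppose the computed iterate only satisfies $\|U_j^{(k+1)}-Y_j\|\le\sigma\|U_j^{(k)}-Y_j\|$, with $\sigma\le J/(32\kappa s)$. Then the bound in (ii) holds with $4^J2^{-k}$ in place of $4^{J-k}$.
\item[(b)] Let $v(c)=u(t_0+c\,\delta t)$ for a $C^1$ solution $u$ of \eqref{eq:ode}. Then
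\[
\max_j\|U_j-v(c_j)\|\le3\kappa4^J\inf_{p\in(\mathcal{P}_q)^N}\max_{0\le c\le1}\|v'(c)-p'(c)\| .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $x=\|U^{(k)}-U\|_w$ and $y=\|Y-U\|_w$. The solver errors have weighted norm at most $\sigma(x+y)$, and they enter the recursion for $Y$ as forcing terms. By \eqref{eq:small}, $y\le x/4+(x+y)/16$, so $y\le x/3$. The new error is at most $y+\sigma(x+y)\le x/2$.

(b) We may take $p(0)=v(0)$. Put $e=v-p$ and $\eta=\max\|e'\|$. From $v_j=S_j(v_j-b_jv'(c_j))$ and \eqref{eq:C},
\[
v_j=S_j\big(v_{j-1}-(Rp)_j+e_j-e_{j-1}-b_je'(c_j)\big),
\]
with $v_{-1}=\bar u$ and $e_{-1}=0$. Comparison with \eqref{eq:fixed} gives $\|U-v\|_w\le\frac14\|U-p\|_w+2\kappa\eta$. Since $\|v-p\|_w\le\eta$, we obtain $\|U-v\|_w\le3\kappa\eta$.
\end{proof}

\section{Algorithm description}\label{sec:alg}

The nodes, weights, and matrix $R$ depend only on $q$, $J$, and $\kappa$, and are computed once. Algorithm~\ref{alg} then accesses the problem only through its backward Euler solver.

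\begin{algorithm}[ht]
\caption{One IRK step from $\bar u$, with the stage error reduced by a factor $\varepsilon$.}\label{alg}
\begin{algorithmic}[1]
\State $U_j\gets\bar u$ for $j=-1,\dots,n$
\For{$k=1,\dots,J+\lceil\log_4(1/\varepsilon)\rceil$}
  \State $g\gets RU$ \Comment{Lagged correction, with $R$ from \eqref{eq:QR}}
  \For{$j=0,\dots,n$}
    \State $U_j\gets S_j(U_{j-1}-g_j)$ \Comment{Backward Euler step}
  \EndFor
\EndFor
\State \Return $U_n$
\end{algorithmic}
\end{algorithm}

For fixed $\kappa$ and $J=\lfloor q/\log q\rfloor$, the algorithm takes $O(q^2+q\log q\log(1/\varepsilon))$ backward Euler steps. In this case, Corollary~\ref{cor:inexact}(a) allows $1/\sigma=O(\log^2q)$ if the number of sweeps is doubled. An inner iteration that contracts at a fixed rate in the norm of Assumption~\ref{ass:problem} then needs only $O(\log\log q)$ applications per stage and sweep.

\section{Differential algebraic equations}\label{sec:dae}

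For a system $u'=f(u,p,t)$, $0=\mathcal{G}(u,p,t)$, a stiffly accurate method imposes the constraint at every stage. Let $S_j$ return the differential variable after a constrained backward Euler step. The stage equations are again equivalent to \eqref{eq:fixed}. Under Assumption~\ref{ass:problem}, Theorem~\ref{th:upper}(ii) therefore applies without change to the differential variables.

As an example, consider the index-2 system
\[
Mu'=\cL(t)u+E(t)^Tp+r_1(t),\qquad E(t)u=r_2(t),
\]
where $M$ is symmetric positive definite, $E(t)$ has full row rank, and $x^T\cL(t)x\le0$ for all $x$. This covers stable discretizations of the Stokes and Oseen equations. The difference $e=S_j(x)-S_j(\tilde x)$ satisfies $Ee=0$. Multiplying its equation by $e^T$ eliminates $p$ and gives $\|e\|_M\le\|x-\tilde x\|_M$. Thus $\kappa=1$, regardless of mesh, viscosity, and time step.

\section{Conclusions}

Unconditional solvability in every norm is compatible with arbitrarily high order, although the classical IRK families lose it at three stages. For methods satisfying Assumption~\ref{ass:method}, its price is exactly a factor of order $\log q$ in the number of stages, and a sensitivity bounded independently of $q$ requires order $q^2$ stages. Algebraic stability, L-stability, and a globally convergent nonlinear solver built from backward Euler steps come at no further asymptotic cost in stages.

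Three limitations should be noted. The constants have not been optimized, and no practical advantage at low order is claimed. The results in general norms concern a single step, and the first-order barrier for unconditional contractivity still applies. Finally, we do not know whether algebraic stability alone can replace the bound on internal amplification in Theorem~\ref{th:lower}.

\appendix
\section{Proof of the lower bound}\label{app}

We may assume that $s\le q^2$ and that $q$ is larger than a constant depending on $m$. Inequalities that hold for large $q$ are used below without further comment. Put
\[
\ell=\log q,\qquad h=\frac1{64s},\qquad x_0=q^{-9/10},\qquad M=q^{m+5}.
\]
Replacing $A$ by $A/\max_ic_i$ preserves \eqref{eq:C}, feasibility, and the internal amplification, and at most doubles the sensitivity. We therefore assume $\max_ic_i=1$ and sensitivity at most $2\Gamma$.

\subsection{Interpolation formulas}

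For $\Re z>0$, we have $z(zI+K)^{-1}=I-(I+zA)^{-1}$. The Kreiss matrix theorem \cite[Ch.~18]{te} states that
\[
\sup_{\tau\ge0}\|e^{-\tau K}\|_2\le es\sup_{\Re z>0}\Re z\,\|(zI+K)^{-1}\|_2 .
\]
Hence $\|e^{-\tau K}\|_\infty\le es^2(1+q^m)\le M$ for all $\tau\geq0$.

By Proposition~\ref{prop:crit}, $w:=(Z+q^{-3}I)^{-1}\one$ is positive and satisfies $w\le2\Gamma\one$. Since $Zc\le Kc=\one$, we also have $c\le2w$. For large $T$ we have $|TI-K|=TI-Z$ entrywise, and therefore $|e^{-\tau K}|\le e^{-\tau Z}$. The vector $e^{-\tau(Z+q^{-3}I)}w$ is nonincreasing in $\tau$, so
\begin{equation}\label{eq:super}
|e^{-\tau K}|\,w\le\exp(q^{-3})\,w,\qquad0\le\tau\le1 .
\end{equation}
For $y\le1$, define a nondecreasing step function and its maximal left slope by
\[
\psi(y)=\min\{\log w_i:c_i\ge y\},\qquad
a(y)=\sup_{0<x\le x_0}\frac{\psi(y)-\psi(y-x)}x .
\]
The bounds on $w$ give $\psi(1)-\psi(1/8)\le\log(32\Gamma)$.

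\begin{lemma}\label{lem:interp}
Let $y\in[1/4,1/2]$, and put $x_j=c_j-y$ for $j=1,\dots,s$. There is a linear functional $I_y(u)=\sum_jp_ju(x_j)+\mathcal{B}(u)$ on $C^1[-1,1]$ such that $I_y(u)=u(0)$ for $u\in\mathcal{P}_q$, and
\begin{equation}\label{eq:interp}
\sum_j|p_j|\le M,\quad
\sum_j|p_j|e^{\psi(c_j)-\psi(y)}\le\exp(q^{-3}),\quad
|\mathcal{B}(u)|\le2M\max_{[-1,-1/4]}(|u|+|u'|).
\end{equation}
The entire function $\mathcal{E}_y(z):=I_y(e^{zx})-1$ satisfies $|\mathcal{E}_y(z)|\le e^{-q}$ for $|z|\le q/10$.
\end{lemma}
\begin{proof}
Let $i$ attain the minimum defining $\psi(y)$. Put $\tau=c_i-y$, $p_j=(e^{-\tau K})_{ij}$, and $\zeta(\sigma)=(e^{-\sigma K}\one)_i$. For $u\in\mathcal{P}_q$, \eqref{eq:C} gives
\[
\frac d{d\sigma}\Big(e^{-(\tau-\sigma)K}\big[u(c-y-\sigma)-u(-y-\sigma)\one\big]\Big)=u'(-y-\sigma)\,e^{-(\tau-\sigma)K}\one .
\]
Integrate component $i$ over $[0,\tau]$. This yields $I_y(u)=u(0)$ with
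\[
\mathcal{B}(u)=u(-c_i)-\zeta(\tau)u(-y)+\int_0^\tau\zeta(\tau-\sigma)u'(-y-\sigma)\,d\sigma .
\]
The first and third bounds in \eqref{eq:interp} follow from $\|e^{-\sigma K}\|_\infty\le M$. The second follows from \eqref{eq:super}, since $w_j\ge e^{\psi(c_j)}$ and $w_i=e^{\psi(y)}$.

Finally, $\mathcal{E}_y(z)=I_y(r)$, where $r$ is the remainder of $e^{zx}$ after its Taylor polynomial of degree $q$. For $|x|\le1$ and $|z|\le q/10$,
\[
|r|+|r'|\le(1+|z|)\frac{|z|^q}{q!}e^{|z|}\le qe^{-1.2q}.
\]
Hence $|\mathcal{E}_y(z)|\le3Mqe^{-1.2q}\le e^{-q}$.
\end{proof}

\subsection{Accuracy forces the weight to grow}

\begin{lemma}\label{lem:core}
There is an absolute constant $\alpha>0$ with the following property. Let $y\in[1/4,1/2]$ be at distance at least $h$ from every node. Let $0\le\beta\le\sqrt q$ and $\omega\ge q/2000$, and suppose that $|\mathcal{E}_y(\beta+i\xi)|\le q^{-3}$ for $|\xi|\le\omega$. Then
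\[
\omega h\le\ell^{5/4}\qquad\text{and}\qquad a(y)+\beta\ge\alpha\min\{\omega^2h,\ \omega\ell^{-1/8}\}.
\]
\end{lemma}
\begin{proof}
Let $\nu_k=k^{-10/9}/10$, so that $\sum_{k\geq1}\nu_k\le1$, and put $V(t)=\prod_{k\ge1}\cos(\nu_kt)$. This is the Fourier transform of a probability measure on $[-1,1]$.

Let $S(t)$ be the sum of $\nu_k^2t^2$ over all $k$ with $\nu_k|t|\le1$. Since $|\cos x|\le e^{-x^2/2}$ for $|x|\le1$, we have $|V|\le e^{-S/2}$, and the product rule gives $|V'|\le2e^{-S/2}$. For $|t|\le10$, $S(t)\ge t^2/100$. For $|t|>10$, there are at least $(|t|/10)^{9/10}$ indices with $4^{-10/9}\le\nu_k|t|\le1$. So, for an absolute $\alpha>0$,
\[
|V(t)|,\ \tfrac12|V'(t)|\le\exp\big(-2\alpha\min\{t^2,|t|^{9/10}\}\big).
\]

The function $u(x)=e^{\beta x}V(\omega x)$ is an average of exponentials $e^{(\beta+i\xi)x}$ with $|\xi|\le\omega$. Hence $|I_y(u)-1|\le q^{-3}$. Call node $j$ \emph{near} if $\omega|x_j|\le\ell^{5/4}$. For $|x|\le1$ we have $\beta|x|\le\alpha(\omega|x|)^{9/10}$. It follows that $|u(x_j)|\le\exp(-\alpha\ell^{9/8})$ at all other nodes, which is smaller than any fixed power of $1/q$. On $[-1,-1/4]$, both $u$ and $u'$ are smaller still. By \eqref{eq:interp},
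\begin{equation}\label{eq:near}
\sum_{j\text{ near}}|p_j||u(x_j)|\ge1-2q^{-3}.
\end{equation}
In particular there is a near node, which proves $\omega h\le\ell^{5/4}$.

Put $H=\min\{\omega^2h,\omega\ell^{-1/8}\}$, and suppose that $a(y)+\beta<\alpha H$. At a near node, $h\le|x_j|\le x_0$. Thus $\psi(c_j)-\psi(y)\ge-a(y)|x_j|$ and $|V(\omega x_j)|\le e^{-2\alpha H|x_j|}$. Consequently,
\[
|u(x_j)|\le e^{\psi(c_j)-\psi(y)}e^{-\alpha Hh}.
\]
Now \eqref{eq:interp} and \eqref{eq:near} give $1-2q^{-3}\le\exp(q^{-3}-\alpha Hh)$. But $s\le q^2$ implies $Hh\ge q^{-2}/C$, a contradiction.
\end{proof}

\subsection{Choice of the point}

We use a standard covering fact on the line. If a bounded measurable set is covered by closed intervals of positive length, then finitely many disjoint intervals from the cover carry at least a third of its measure. Note also that the points within distance $h$ of a node have measure at most $1/32$.

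\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose first that $s\le\varepsilon q\ell$, where $\varepsilon\le1$ is a small absolute constant. Then $h\ge1/(64\varepsilon q\ell)$. Steps 1--3 derive a contradiction.

\emph{Step 1: selecting $y$.} Let $k_*$ be the least integer with $8^{k_*}\ge\ell^{5/2}$. For $0\le k\le k_*$, define
\[
\lambda_k=16^kq/\ell,\qquad\eta_k=2^{-k-5},\qquad E_k=\{t\in[1/4,1]:a(t)>\lambda_k\}.
\]
Let $T_k$ be the set of $t\in E_k\cap[1/4,1/2]$ for which $|E_k\cap[t,t+x]|<\eta_kx$ for some $x\in(0,1-t]$. These intervals cover $T_k$, so the covering fact gives $|T_k|\le3\eta_k$. Since $3\sum_k\eta_k+1/32\le7/32<1/4$, there is a point $y\in[1/4,1/2]$ that lies in no $T_k$ and is at distance at least $h$ from every node.

If $y\notin E_0$, apply Lemma~\ref{lem:core} with $\beta=0$ and $\omega=q/10$, as Lemma~\ref{lem:interp} permits. It gives
\[
\frac q\ell\ge\alpha\min\Big\{\frac q{6400\,\varepsilon\ell},\ \frac{q}{10\,\ell^{1/8}}\Big\},
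\]
which is false for small $\varepsilon$. So there is a largest $k\le k_*$ with $y\in E_k$. Put
\[
r=\frac{\lambda_k\eta_k}3=\frac{8^kq}{96\ell},\qquad\omega=\frac{r\ell}{20}=\frac{8^kq}{1920},\qquad\beta=\sqrt q .
\]

\emph{Step 2: growth of the weight extends the accuracy.} Let $0<x\le1-y$. Since $y\notin T_k$, the set $E_k\cap[y+x_0,y+x]$ has measure at least $\eta_kx-x_0$. Each of its points is the right endpoint of a subinterval of $[y,y+x]$ on which $\psi$ has mean slope greater than $\lambda_k$. The covering fact and monotonicity of $\psi$ give
\[
\psi(y+x)-\psi(y)\ge\tfrac13\lambda_k(\eta_kx-x_0)\ge rx-q^{1/9}.
\]
Apply the second bound in \eqref{eq:interp} to the nodes with $x_j>0$, and the other two bounds to the remaining terms of $I_y$. This shows that $\Phi(z):=\mathcal{E}_y(z)/(1+z)$ satisfies
\[
|\Phi(z)|\le\exp(q^{1/8})\qquad\text{for }0\le\Re z\le r .
\]
On the boundary segment $\Sigma=\{it:|t|\le q/(96\ell)\}$, Lemma~\ref{lem:interp} gives $|\Phi|\le e^{-q}$.

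The harmonic measure of the strip at $\beta+i\xi$ has, at the boundary point $it$, the density
\[
\frac1{2r}\,\frac{\sin(\pi\beta/r)}{\cosh(\pi(t-\xi)/r)-\cos(\pi\beta/r)}\ge\frac\beta{2r^2}e^{-\pi|t-\xi|/r}.
\]
We have $q/(96\ell)\le r\le q\ell^{3/2}$ and $1/2+\pi/20<2/3$. For $|\xi|\le\omega$, the harmonic measure of $\Sigma$ is therefore at least
\[
\frac{\beta q}{96\,\ell r^2}\,e^{-\pi}q^{-\pi/20}\ge q^{-2/3}.
\]
Since $\log|\Phi|$ is subharmonic and bounded above in the strip, $\log|\Phi(\beta+i\xi)|\le-q^{1/3}+q^{1/8}$. Thus $|\mathcal{E}_y(\beta+i\xi)|\le q^{-3}$ for $|\xi|\le\omega$, and Lemma~\ref{lem:core} applies.

\emph{Step 3: contradiction.} If $k=k_*$, then $\omega h\ge\ell^{3/2}/C$, contrary to the first conclusion of Lemma~\ref{lem:core}. If $k<k_*$, then $y\notin E_{k+1}$, so $a(y)+\beta\le2\lambda_{k+1}$. In this case $2^k\le\ell^{5/6}$, and
\[
\frac{2\lambda_{k+1}}{\omega^2h}\le C\varepsilon4^{-k},\qquad
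\frac{2\lambda_{k+1}}{\omega\ell^{-1/8}}\le C2^k\ell^{-7/8}\le C\ell^{-1/24}.
\]
For small $\varepsilon$, both ratios are less than $\alpha$, contrary to the second conclusion. This proves $s>\varepsilon q\log q$.

\emph{Step 4: finite sensitivity.} Let $\Gamma<\infty$ and $\lambda=24\log(32\Gamma)$. By the covering fact,
\[
|\{y\in[1/4,1/2]:a(y)>\lambda\}|\le\frac3\lambda\big(\psi(1)-\psi(1/8)\big)\le\frac18 .
\]
So some $y\in[1/4,1/2]$ has $a(y)\le\lambda$ and is at distance at least $h$ from every node. Lemma~\ref{lem:core} with $\beta=0$ and $\omega=q/10$ gives
\[
24\log(32\Gamma)\ge\alpha\min\Big\{\frac{q^2}{6400\,s},\ \frac q{10\,\ell^{1/8}}\Big\}.
\]
Hence either $q^2/\log\Gamma\le Cs$, or $q^2/\log\Gamma\le Cq\ell^{1/8}$. By Step 3, the second alternative also gives $q^2/\log\Gamma\le Cs$. Adding this to the bound of Step 3 completes the proof.
\end{proof}

\end{document}
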